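\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\expit}{expit}

\title{\bfseries Short Proofs of Selection Consistency for Variational Bayes
across Populations and Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the three theorems of
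\citet{Yang2026} on variational variable selection with several responses
and populations, under their original assumptions. In high dimensions,
model-selection consistency and contraction in the $\ell_1$ and $\ell_2$
norms follow together from one application of Jensen's inequality to the
evidence lower bound. Neither the exact posterior nor any Bayes factor is
analyzed. The main step is a small-ball bound for a bounded number of slab
coordinates, which removes all larger models at once, including those with
more predictors than observations. The argument also covers a sharing
structure chosen from the data. In fixed dimension, a trace identity and a
completed square give the behavior of the coordinate-ascent iterates.
\end{abstract}

\section{Introduction}

A Bayesian selection procedure is consistent when the probability that it
assigns to the true set of predictors tends to one. For a variational
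procedure this is commonly shown in two stages, first for the exact
posterior and then for its approximation. The first stage is awkward when
correlated responses have different active sets, because the usual conjugate
formula for the marginal likelihood no longer applies. This is the situation
for the MVP-VB method of \citet{Yang2026}. Their Theorem~1 describes the
iterates of the algorithm in fixed dimension, in the line of
\citet{Ormerod2017}. Their Theorems~2 and~3 give selection consistency and
contraction for the variational optimum in high dimensions, by the two-stage
route.

Several techniques are available for the exact posterior. For diffusing
Gaussian slabs, \citet{Narisetty2014} divide the wrong models into four
classes and sum posterior ratios over each. \citet{Castillo2015} work on one
event on which the noise is well behaved, and \citet{Yang2016} discard large
models by a change of measure, using their small prior probability.
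\citet{Ghosal2008} and \citet{YangPati2017} avoid explicit marginal
likelihoods. They combine the testing method of \citet{Ghosal2000} with
prior anti-concentration, the property that an oversized model gives little
mass to a neighborhood of the truth.

For variational approximations, \citet{ZhangGao2020} and
\citet{RaySzabo2022} transfer posterior concentration through the
Donsker--Varadhan inequality. \citet{Li2026} transfer selection consistency,
assuming it for the exact posterior at a polynomial rate. One can also
compare the variational objective directly with its value at a trial
distribution. \citet{Alquier2020} do so for tempered posteriors, and
\citet{Huang2026} obtain contraction in this way for sparse regression with
known variance.

In this paper, we prove the high-dimensional theorems in one stage. We borrow
the direct comparison, the noise event, the change of measure and the
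principle of anti-concentration from the work above. The step that we have not
seen elsewhere concerns large models. We fix the noise and all but a bounded
number of the active coefficients. The data can then resemble data from the
true model only if the remaining coefficients fall in a small ball, which is
unlikely under a diffuse slab. As a result, the proof needs no marginal
likelihood, no sieve or entropy bound, and no Gram submatrix of growing order.
The only results quoted are Bernstein's inequality and the singular-value
bound for a Gaussian matrix. We also give a short proof of the
fixed-dimensional theorem. It tracks the updates, as \citet{Ormerod2017} do,
and its economy comes from two identities. The supplement of \citet{Yang2026}
was not available to us, so our comparison is with the route described in
their main text and with the other work cited here.

\section{Model and Variational Inference}

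\subsection{Model and prior specifications}

Population $k=1,\ldots,K$ has an $n_k\times q$ response matrix $Y_k$ and an
$n_k\times m$ design $X_k$. The model of \citet{Yang2026} is
\begin{equation}
\begin{gathered}
Y_k=X_k(Z_k\odot B_k)+\cE_k,\\
\vect(B_k)\mid\Sigma_k\sim\mathcal N(0,\sigma_B^2\Sigma_k\otimes I_m),
\qquad \Sigma_k\sim\mathcal{IW}_q(\nu,\Psi).
\end{gathered}
\label{eq:model}
\end{equation}
Here $Z_k$ is binary, $\odot$ is the entrywise product, and the rows of
$\cE_k$ are independent $\mathcal N(0,\Sigma_k)$ vectors.

Under Option~1 the indicators $Z_{kir}$ are independent
$\operatorname{Bernoulli}(\pi_n)$ variables. Under Options~2 and~3 they form
groups, and each group shares an inclusion probability with a
$\operatorname{Beta}(a,\beta_n)$ prior. A group consists of the indicators
with a common pair $(i,r)$ under Option~2, and with a common predictor $i$
under Option~3. Option~4 uses the data to form groups of at most $Kq$
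indicators and treats the other indicators as in Option~1. The rule that
forms these groups will not matter.

\subsection{Variational inference}

The evidence lower bound (ELBO) is maximized over distributions under which
the matrices $B_k$ and $\Sigma_k$, the individual indicators and the shared
probabilities are all independent. From now on we fix one population and drop
its index, so that $n=n_k$. Put $p=mq$, $b=\vect(B)$, $z=\vect(Z)$ and
$\theta=(b,\Sigma,z)$. Let $\mathcal Q$ be the family of distributions under
which $b,\Sigma,z_1,\ldots,z_p$ are independent, and let $w_j$ be the
variational probability that $z_j=1$.

The other populations enter only through the variational mean $\lambda_j$ of
the prior log-odds of $z_j$. If a group has $J\le Kq$ members whose inclusion
probabilities sum to $u$, its optimal factor is
$\operatorname{Beta}(a+u,\beta_n+J-u)$. Thus, according as $z_j$ is ungrouped
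or grouped,
\begin{equation}
\lambda_j=\log\frac{\pi_n}{1-\pi_n}
\quad\text{or}\quad
\lambda_j=\psi(a+u)-\psi(\beta_n+J-u)=-\log\beta_n+O(1).
\label{eq:odds}
\end{equation}
Since the digamma function satisfies $|\psi(x)-\log x|\le1/x$, the $O(1)$
term has a nonrandom bound whenever $\beta_n$ is bounded away from zero.

Coordinate ascent starts from $w^{(1)}\in[0,1]^p$ and
$\Lambda^{(0)}=\nu\Psi^{-1}$, where $\Lambda$ is the variational mean of
$\Sigma^{-1}$. Write
\[
H=\Lambda\otimes(X^\top X/n),\qquad h=\vect(X^\top Y\Lambda),\qquad
\Omega=ww^\top+\diag\{w_j(1-w_j)\}.
\]
Iteration $t$ first uses $\Lambda^{(t-1)}$ and $w^{(t)}$ to compute the factor
$\mathcal N(\mu^{(t)},V^{(t)})$ of $b$ from
\begin{equation}
V^{-1}=\sigma_B^{-2}\Lambda\otimes I_m+nH\odot\Omega,\qquad
\mu=V(w\odot h).
\label{eq:gauss}
\end{equation}
It then sets $\Lambda^{(t)}=(\nu+n+m)T^{-1}$, where, with $\E_Q$ denoting
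expectation under the current factors,
\begin{equation}
T=\Psi+\E_Q\bigl[\{Y-X(Z\odot B)\}^\top\{Y-X(Z\odot B)\}
+\sigma_B^{-2}B^\top B\bigr].
\label{eq:scale}
\end{equation}
Finally, it obtains $w^{(t+1)}$ by replacing each $w_j$ in turn with
$\expit(\lambda_j+\zeta_j)$, where
\begin{equation}
\zeta_j=\mu_jh_j-\frac n2H_{jj}(\mu_j^2+V_{jj})
-n\sum_{l\ne j}H_{jl}w_l(\mu_j\mu_l+V_{jl})
\label{eq:score}
\end{equation}
is evaluated at $\mu^{(t)}$, $V^{(t)}$, $\Lambda^{(t)}$ and the latest
weights. Our $\mu,\Lambda,\zeta_j,\beta_n$ are the
$\boldsymbol m_k,\boldsymbol\Psi_k,\delta_{kir},b_n$ of \citet{Yang2026}.

\section{Theoretical Properties}

The data satisfy $Y=XB_0+\cE$. The rows of $X$ are independent copies of a
vector $x$ with $G=\E xx^\top$. The rows of $\cE$ are independent
$\mathcal N(0,\Sigma_0)$ vectors, independent of $X$, with $\Sigma_0\succ0$.
Let $b_0=\vect(B_0)$ have support $\gamma_0$, with indicator vector $z_0$ and
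size $s$. The quantities $K$, $q$, $a>0$, $\nu>q-1$ and $\Psi\succ0$ are
fixed, and the sample sizes tend to infinity at the same rate. We write
$\|\cdot\|$ for the Euclidean or spectral norm and $|z|=\sum_jz_j$. Conditions
on $\pi_n$ apply under Options~1 and~4, and conditions on $\beta_n$ apply
under Options~2--4.

\subsection{Fixed-dimensional behavior}

\begin{assumption}\label{as:fixed}
\leavevmode
\begin{enumerate}
\item[(A1)] $m$, $B_0$, $\Sigma_0$ and $\sigma_B^2>0$ are fixed, $G\succ0$ and
$\E\|x\|^4<\infty$.
\item[(A2)] $n\pi_n\to0$, $\log(1/\pi_n)=o(n)$, $n/\beta_n\to0$ and
$\log\beta_n=o(n)$.
\end{enumerate}
\end{assumption}

By \eqref{eq:odds}, Condition~(A2) gives $\lambda_j=o(n)$ and
$ne^{\lambda_j}\to0$, uniformly over the groups and the weights of all
populations. Nothing else about the sharing structure is used.

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{as:fixed} hold under any of Options~1--4, and fix
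$t\ge1$. Suppose that $w^{(t)}=1_{\cA}+o_p(n^{-1})$ for a set
$\cA\supseteq\gamma_0$, and that no true coordinate is screened out. Then
\begin{equation}
\begin{gathered}
\mu^{(t)}_{\cA}=(b_0)_{\cA}+O_p(n^{-1/2}),\qquad
\Lambda^{(t)}=\Sigma_0^{-1}+O_p(n^{-1/2}),\\
V^{(t)}_{\cA,\cA}=n^{-1}\{(\Lambda^{(t-1)}\otimes G)_{\cA,\cA}\}^{-1}
+O_p(n^{-3/2}).
\end{gathered}
\label{eq:first}
\end{equation}
For some constant $c>0$, the new weights satisfy
\begin{equation}
w_j^{(t+1)}=
\begin{cases}
1-O_p(e^{-cn}),&j\in\gamma_0,\\
o_p(n^{-1}),&j\in\cA\setminus\gamma_0,\\
O_p(e^{-cn}),&j\notin\cA.
\end{cases}
\label{eq:weights}
\end{equation}
At the next iteration, $\Lambda^{(t+1)}=\Sigma_0^{-1}+O_p(n^{-1/2})$. The
vector $w^{(t+1)}\odot\mu^{(t+1)}-b_0$ is $O_p(n^{-1/2})$ on $\gamma_0$ and
$o_p(n^{-1})$ on $\gamma_0^c$, and
\begin{gather*}
V^{(t+1)}_{\gamma_0,\gamma_0}
=n^{-1}\{(\Sigma_0^{-1}\otimes G)_{\gamma_0,\gamma_0}\}^{-1}+O_p(n^{-3/2}),\\
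V^{(t+1)}_{\gamma_0,\gamma_0^c}=O_p(n^{-1}),\qquad
V^{(t+1)}_{\gamma_0^c,\gamma_0^c}=O_p(1).
\end{gather*}
Statements about empty blocks are void.
\end{theorem}

Applied to each population, this is Theorem~1 of \citet{Yang2026}. By
\eqref{eq:weights}, thresholding $w^{(t+1)}$ at any fixed level in $(0,1)$
returns $\gamma_0$ with probability tending to one. The proof is in
Section~\ref{sec:proof-fixed}.

\subsection{High-dimensional properties}

Now $m$, $B_0$, $\Sigma_0$, $G$ and $\sigma_B^2$ may depend on $n$.

\begin{assumption}\label{as:high}
\leavevmode
\begin{enumerate}
\item[(B1)] The ELBO has a global mean-field maximizer. Its marginal for
$\theta$ is denoted by $Q^*$.
\item[(B2)] $p>1$, $\log p=o(n)$, $1\le s=O(1)$, $\|b_0\|=O(1)$, and
$c_\Sigma I_q\preceq\Sigma_0\preceq C_\Sigma I_q$ for positive constants
$c_\Sigma,C_\Sigma$.
\item[(B3)] $\pi_n/(1-\pi_n)\asymp1/p$, $\beta_n\asymp p$ and, for some
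deterministic $\delta_n\to\infty$,
\[
\varepsilon_n^2:=\frac{\delta_n\log(\sqrt n\vee p)}{n}\to0,\qquad
n\sigma_B^2\asymp n\vee p^{2+3\delta_n}.
\]
\item[(B4)] There are positive constants $\nu_0,c_X,C_X,K_X$ such that
$\max_iG_{ii}\le C_X$ and
\[
u^\top Gu\ge c_X\|u\|^2,\qquad
\E\exp\{(u^\top x)^2/(K_X^2u^\top Gu)\}\le2
\]
for all $u\in\mathbb R^m$ with
$1\le\|u\|_0\le\lfloor p\wedge n/\{(2+\nu_0)\log p\}\rfloor+1$.
\item[(B5)] $\min_{j\in\gamma_0}b_{0j}^2\ge M_Bs\varepsilon_n^2$ for a
sufficiently large constant $M_B$.
\end{enumerate}
\end{assumption}

In Condition~(B5) it is enough that $M_B>M^2$, where
\[
M=18\{q(q^2+q+4)C_\Sigma/c_X\}^{1/2}.
\]

\begin{theorem}\label{thm:high}
Let Assumption~\ref{as:high} hold under any of Options~1--4. Then, with
expectation over the true law of the data,
\[
\E\,Q^*\bigl(z=z_0,\ \ \|z\odot b-b_0\|_2\le M\sqrt s\,\varepsilon_n,\ \
\|z\odot b-b_0\|_1\le Ms\,\varepsilon_n\bigr)\to1 .
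\]
\end{theorem}

For Options~1--3 this is the conjunction of Theorems~2 and~3 of
\citet{Yang2026}. They suggest similar behavior under Option~4, on the basis
of \eqref{eq:odds}, but their theorems do not cover it.

The proof, in Section~\ref{sec:proof-high}, counts prior volume. To match the
data to within a small radius $\tau$ costs a factor $\tau^d$ for $\Sigma$,
where $d=q(q+1)/2$, and a factor $\eta=\tau/\sigma_B$ for each active
coefficient. The true model costs $\tau^d\eta^s$, and a product distribution
nearly attains this value (Lemma~\ref{lem:lower}). Every alternative costs at
least one more factor $\eta$ (Lemma~\ref{lem:upper}). In a model with
$s+d+1$ or more coefficients, any $s+d+1$ of them already cost that much, so
the other coefficients and $\Sigma$ need not be localized.

\section{Discussion}

In this article, selection and contraction for MVP-VB were read directly from
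the ELBO. The sharing structure enters only through the bound
\eqref{eq:odds}, so one argument serves all four options. The
high-dimensional proof uses Condition~(B4) only for vectors with at most
$2(s+d+1)$ nonzero entries.

The argument relies on the bounded true support and on the diffuse slab,
through $\log p=o\{\log(n\sigma_B^2)\}$. Both are part of the original
assumptions. Like the theorems it recovers, Theorem~\ref{thm:high} concerns
the global optimum and does not say that coordinate ascent reaches it.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

The two proofs below are independent of each other. The letters $c$ and $C$
denote positive nonrandom constants that may change from line to line, and $n$
is taken sufficiently large.

\section{Proof of the fixed-dimensional result}
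\label{sec:proof-fixed}

By (A1) and Chebyshev's inequality, $X^\top X/n=G+O_p(n^{-1/2})$,
$X^\top\cE=O_p(\sqrt n)$ and $\cE^\top\cE=n\Sigma_0+O_p(\sqrt n)$.

\paragraph{Step 1: the precision stays well conditioned.}
We claim that for each fixed $t$, whatever the weights,
$cI_q\preceq\Lambda^{(t)}\preceq CI_q$ with probability tending to one. This
is clear for $t=0$. At iteration $t\ge1$, comparison with the least-squares
residuals gives
\[
T\succeq\cE^\top\cE-\cE^\top X(X^\top X)^{-1}X^\top\cE
=n\Sigma_0+O_p(\sqrt n).
\]
In the other direction, expanding \eqref{eq:scale} and using \eqref{eq:gauss}
with $\Lambda=\Lambda^{(t-1)}$ gives
\[
\tr\{\Lambda(T-\Psi-Y^\top Y)\}
=\E_Q(b^\top V^{-1}b-2b^\top V^{-1}\mu)=p-\mu^\top V^{-1}\mu\le p .
\]
Since $Y^\top Y/n$ converges in probability, the claim for $t-1$ yields
$\tr T\le Cn$ with probability tending to one. The claim follows by induction.
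In particular, at every fixed iteration the eigenvalues of $H$ lie in $[c,C]$
with probability tending to one, and $h=nHb_0+O_p(\sqrt n)$.

\paragraph{Step 2: the continuous updates.}
Let $\Gamma=\diag(1_{\cA})$. The hypothesis on $w^{(t)}$ gives
\begin{equation}
V^{-1}=n\Gamma H\Gamma+F,\qquad
F=\sigma_B^{-2}\Lambda^{(t-1)}\otimes I_m+o_p(1).
\label{eq:precision}
\end{equation}
As $H\odot\Omega\succeq0$ in \eqref{eq:gauss}, we have $V=O_p(1)$. The rows of
$V^{-1}V=I$ indexed by $\cA$ read
$nH_{\cA,\cA}V_{\cA,\cdot}=(I-FV)_{\cA,\cdot}$. Hence
\begin{equation}
V=O_p(1),\qquad V_{\cA,\cdot}=O_p(n^{-1}),\qquad
V_{\cA,\cA}=n^{-1}(H_{\cA,\cA})^{-1}+O_p(n^{-2}),
\label{eq:V}
\end{equation}
where the third bound uses the second and the symmetry of $V$. Since
$\Gamma b_0=b_0$,
\[
\mu-b_0=V(w\odot h-V^{-1}b_0)=V\{\Gamma(h-nHb_0)+O_p(1)\}.
\]
By \eqref{eq:V}, this is $O_p(n^{-1/2})$ on $\cA$ and $O_p(1)$ elsewhere.
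Therefore
\[
\E_Q\|z\odot b-b_0\|^2
=\sum_j\bigl[w_j\{(\mu_j-b_{0j})^2+V_{jj}\}+(1-w_j)b_{0j}^2\bigr]=O_p(n^{-1}).
\]
The residual in \eqref{eq:scale} is $\cE-X(Z\odot B-B_0)$, so
$T=\cE^\top\cE+O_p(1)$. This proves \eqref{eq:first}.

\paragraph{Step 3: the indicator sweep.}
Now $H$ and $h$ are formed from $\Lambda^{(t)}$. Completing the square in
\eqref{eq:score} gives
\begin{align*}
\zeta_j={}&\frac n2H_{jj}\{b_{0j}^2-(\mu_j-b_{0j})^2-V_{jj}\}\\
&+\mu_j(h-nHb_0)_j-n\sum_{l\ne j}H_{jl}\{\mu_j(w_l\mu_l-b_{0l})+w_lV_{jl}\}.
\end{align*}
Suppose that the current weights satisfy
\begin{equation}
1-w_l=o_p(n^{-1})\quad(l\in\gamma_0),\qquad
w_l=o_p(n^{-1})\quad(l\notin\cA),
\label{eq:invariant}
\end{equation}
as they do when the sweep begins. By Step~2, $w_l\mu_l-b_{0l}=O_p(n^{-1/2})$
and $w_lV_{jl}=O_p(n^{-1})$ for all $j,l$. The second line of $\zeta_j$ is
therefore $|\mu_j|O_p(\sqrt n)+O_p(1)$, and there are three cases.
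\begin{itemize}
\item If $j\in\gamma_0$, then
$\zeta_j/n=H_{jj}b_{0j}^2/2+o_p(1)\ge c+o_p(1)$.
\item If $j\in\cA\setminus\gamma_0$, then $\mu_j=O_p(n^{-1/2})$ and
$V_{jj}=O_p(n^{-1})$, so $\zeta_j=O_p(1)$.
\item If $j\notin\cA$, then $V_{jj}\ge1/(V^{-1})_{jj}=1/F_{jj}$. By
\eqref{eq:precision} and Step~1,
$\zeta_j/n\le-H_{jj}V_{jj}/2+o_p(1)\le-c+o_p(1)$.
\end{itemize}
Recall that $\lambda_j=o(n)$ and $ne^{\lambda_j}\to0$. The inequalities
$\expit(y)\le e^y$ and $1-\expit(y)\le e^{-y}$ now give \eqref{eq:weights} for
coordinate $j$. The update thus preserves \eqref{eq:invariant}, and induction
over the $p$ coordinates proves \eqref{eq:weights}. Setting a weight outside
$\gamma_0$ to zero by screening preserves both statements.

\paragraph{Step 4: the next iteration.}
By \eqref{eq:weights}, Step~2 applies at iteration $t+1$ with $\cA=\gamma_0$.
It gives \eqref{eq:first} and \eqref{eq:V} at that iteration, and
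$\mu^{(t+1)}=O_p(1)$. Together with \eqref{eq:weights} and
$\Lambda^{(t)}=\Sigma_0^{-1}+O_p(n^{-1/2})$, these yield the remaining
assertions of Theorem~\ref{thm:fixed}. \qed

\section{Proof of the high-dimensional result}
\label{sec:proof-high}

\subsection{Preliminaries}

Put
\[
d=\frac{q(q+1)}2,\quad N=s+d+1,\quad L=\log(n\sigma_B^2),\quad
\tau=\sqrt{\frac{NL}{n}},\quad
\eta=\frac\tau{\sigma_B}=\sqrt{NL}\,e^{-L/2}.
\]
The integer $N\le(d+2)s$ is bounded. Condition~(B3) gives
$L\le4n\varepsilon_n^2$ and
\begin{equation}
\sigma_B\ge c,\qquad L\to\infty,\qquad \log p=o(L),\qquad
\tau\le2\sqrt{(d+2)s}\,\varepsilon_n\to0 .
\label{eq:scales}
\end{equation}

\paragraph{The design.}
Bernstein's inequality \citep[Section~2.8]{Vershynin2018} states that if
$\E e^{|\xi|/\kappa}\le2$, then the average of $n$ independent copies of $\xi$
differs from $\E\xi$ by more than $y$ with probability at most
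$2\exp\{-cn\min(y^2/\kappa^2,y/\kappa)\}$. By (B4) and the Cauchy--Schwarz
inequality, it applies to $\xi=x_ix_{i'}$ with $\kappa=K_X^2C_X$. Since
$\log m=o(n)$, the entries of $X^\top X/n-G$ are uniformly $o_p(1)$. Hence, by
(B4), with probability tending to one,
\begin{equation}
\tfrac12c_Xn\|u\|^2\le\|Xu\|^2\le Cn\|u\|^2
\qquad\text{whenever }\|u\|_0\le2N.
\label{eq:design}
\end{equation}
We condition on such an $X$, and all bounds below are uniform in it. Let
$\PP_\theta$ and $\PP_0$ be the laws of $Y$ under $\theta$ and under the
truth, and let $R_\theta=d\PP_\theta/d\PP_0$.

\paragraph{The objective.}
Let $\Pi_z$ be the law of $\theta$ when $z$ is fixed and $(b,\Sigma)$ follows
the prior \eqref{eq:model}, and let $\Pi=\sum_z\Pi_z$. Hold the factors of the
other populations and of the shared probabilities at their optimal values.
Then $Q^*$ maximizes over $\mathcal Q$ what remains of the ELBO, which up to
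an additive constant is
\begin{equation}
\cL(Q)=\E_Q\log\frac{R_\theta\,e^{\lambda^\top z}}{dQ/d\Pi}.
\label{eq:objective}
\end{equation}
The vector $\lambda$ may depend on all the data, but
$|\lambda_j+\log p|\le C$ by \eqref{eq:odds} and (B3).

\paragraph{Typical noise.}
For a set $\cI$ of predictors, let $P_{\cI}$ be the orthogonal projection onto
the span of those columns of $X$. Call $U\in\mathbb R^{n\times q}$
\emph{typical} if, for all unit vectors $v$ and all $|\cI|\le2N$,
\begin{equation}
\bigl|n^{-1/2}\|Uv\|-1\bigr|\le3\tau,\qquad
n^{-1/2}\|P_{\cI}Uv\|\le3\tau .
\label{eq:typical}
\end{equation}
An $r\times q$ matrix $W$ of independent standard normal entries satisfies
$\sup_{\|v\|=1}|\|Wv\|-\sqrt r|\le\sqrt q+y$ with probability at least
$1-2e^{-y^2/2}$ \citep[Theorem~II.13]{Davidson2001}. Apply this with
$y=2\sqrt{NL}$ to a standard normal $U$, and to each $P_{\cI}U$ written in an
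orthonormal basis of the range of $P_{\cI}$. There are at most
$(m+1)^{2N}=e^{o(L)}$ sets $\cI$, so
\begin{equation}
\Pr(U\text{ is not typical})\le e^{-2NL+o(L)}\le\eta^N .
\label{eq:atypical}
\end{equation}
The matrices $U_\theta=\{Y-X(Z\odot B)\}\Sigma^{-1/2}$ and
$U_0=(Y-XB_0)\Sigma_0^{-1/2}$ are standard normal under $\PP_\theta$ and
$\PP_0$, respectively. Let $\cY=\{Y:U_0\text{ is typical}\}$, so that
$\PP_0(\cY)\to1$.

\paragraph{The target.}
With $M_0=9(2qC_\Sigma/c_X)^{1/2}$, define
\[
\Theta_1=\{\theta:\|z\odot b-b_0\|\le M_0\tau,\
\|\Sigma-\Sigma_0\|\le54C_\Sigma\tau\},\qquad
\Theta_0=\Theta_1\cap\{z=z_0\}.
\]
By \eqref{eq:scales} and (B5),
\begin{equation}
M_0\tau\le M\sqrt s\,\varepsilon_n<\min_{j\in\gamma_0}|b_{0j}|.
\label{eq:betamin}
\end{equation}
On $\Theta_0$ the error $z\odot b-b_0$ has at most $s$ nonzero entries, so its
$\ell_1$ norm is at most $\sqrt s$ times its $\ell_2$ norm. Thus $\Theta_0$
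lies in the event of Theorem~\ref{thm:high}, and it suffices to prove
$Q^*(\Theta_0^c)=o_p(1)$.

\subsection{An upper and a lower bound}

We use two properties of the inverse-Wishart prior. Its density is continuous
and positive, so by (B2) it lies between two positive constants near
$\Sigma_0$. Also $\|\Sigma^{-1}\|$ has finite moments of all orders, because
$\Sigma^{-1}$ is Wishart.

\begin{lemma}\label{lem:upper}
Uniformly in $z\in\{0,1\}^p$,
\[
\Pi_z(\Theta_0)\le C\tau^d\eta^s,\qquad
\int_{\Theta_0^c}\PP_\theta(\cY)\,d\Pi_z(\theta)\le C\tau^d\eta^{s+1}.
\]
\end{lemma}

\begin{proof}
Note that $\eta^N\le C\tau^d\eta^{s+1}$, since $\sigma_B\ge c$. Let $S$ be a
set of at most $N$ coordinates. Given $\Sigma$ and $b_{S^c}$, the prior of
$b_S$ is Gaussian with precision
$\sigma_B^{-2}(\Sigma^{-1}\otimes I_m)_{S,S}$. Bounding its density by its
maximum gives, for any set $D$ of diameter $O(\tau)$,
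\begin{equation}
\Pr(b_S\in D\mid\Sigma,b_{S^c})\le C\|\Sigma^{-1}\|^{|S|/2}\eta^{|S|}.
\label{eq:smallball}
\end{equation}

\emph{Case $|z|\ge N$.} Here $\Pi_z(\Theta_0)=0$. The integral is the
probability that $Y=X(Z\odot B)+U\Sigma^{1/2}$ lies in $\cY$, when
$(b,\Sigma)$ follows the prior and $U$ is an independent standard normal
matrix. Choose a set $S$ of $N$ active coordinates, let $\cI$ be the set of
their predictors, and fix $U$, $\Sigma$ and $b_{S^c}$. Suppose that two values
of $b_S$ produce $Y,Y'\in\cY$, and let $\Delta$ be the difference of the two
coefficient matrices. Then
\[
X\Delta=P_{\cI}(Y-Y')=P_{\cI}(U_0-U_0')\Sigma_0^{1/2},
\]
so $\|\Delta\|\le C\tau$ by \eqref{eq:design} and \eqref{eq:typical}. The
values of $b_S$ that put $Y$ in $\cY$ therefore form a set of diameter at most
$C\tau$. Averaging \eqref{eq:smallball} bounds the integral by $C\eta^N$.

\emph{Case $|z|<N$.} We first show that if $U_0$ and $U_\theta$ are both
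typical for some $Y$, then $\theta\in\Theta_1$. The matrix
$\Delta=Z\odot B-B_0$ has a set $\cI$ of at most $2N$ nonzero rows, and
\[
X\Delta=U_0\Sigma_0^{1/2}-U_\theta\Sigma^{1/2}.
\]
For a unit vector $v$, put $\alpha=\|\Sigma^{1/2}v\|$ and
$\alpha_0=\|\Sigma_0^{1/2}v\|$. Applying $P_{\cI}$ to this identity gives the
first bound below, and the triangle inequality then gives the second:
\[
n^{-1/2}\|X\Delta v\|\le3\tau(\alpha+\alpha_0),\qquad
|\alpha-\alpha_0|\le6\tau(\alpha+\alpha_0).
\]
Once $\tau\le1/18$, the second forces
$\alpha+\alpha_0\le3\alpha_0\le3C_\Sigma^{1/2}$. It follows that
$|v^\top(\Sigma-\Sigma_0)v|=|\alpha^2-\alpha_0^2|\le54C_\Sigma\tau$ and, by
\eqref{eq:design}, that $\|\Delta v\|\le M_0\tau/\sqrt q$. Hence
$\theta\in\Theta_1$.

For $\theta\notin\Theta_1$, the event $\cY$ thus forces $U_\theta$ to be
atypical, and $\PP_\theta(\cY)\le\eta^N$ by \eqref{eq:atypical}. On $\Theta_1$
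we bound $\PP_\theta(\cY)$ by one. There $\Sigma$ lies in a $d$-dimensional
ball of radius $C\tau$ about $\Sigma_0$, so \eqref{eq:smallball}, applied to
all the active coordinates, gives
\[
\Pi_z(\Theta_1)\le C\tau^d\eta^{|z|}.
\]
For $z=z_0$ this is the first assertion, and
$\Pi_{z_0}(\Theta_1\setminus\Theta_0)=0$. For $z\ne z_0$ we have
$\Pi_z(\Theta_0)=0$. By \eqref{eq:betamin}, $\Pi_z(\Theta_1)=0$ as well unless
$z$ includes every true coordinate, in which case $|z|\ge s+1$. This proves
the second assertion.
\end{proof}

\begin{lemma}\label{lem:lower}
$\cL(Q^*)\ge\log(\tau^d\eta^s)-o_p(L)$.
\end{lemma}

\begin{proof}
Let $\rho=1/(p\sqrt n)$, and let $\varphi_\Sigma$ be the prior density of $b$
given $\Sigma$. Define a nonrandom $Q_0\in\mathcal Q$ as follows. Set $z=z_0$.
Draw $\Sigma$ from its prior conditioned on $\|\Sigma-\Sigma_0\|\le\rho$.
Independently, draw $b$ from $\varphi_{\Sigma_0}$ conditioned on
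$\|(b-b_0)_{\gamma_0}\|\le\rho$. Since $\|b_0\|\le C$ and $\sigma_B\ge c$, the
two conditioning events have probabilities at least $c\rho^d$ and
$c(\rho/\sigma_B)^s$. On the support of $Q_0$, therefore,
\[
\frac{dQ_0}{d\Pi}\le\frac{C}{\rho^d(\rho/\sigma_B)^s}\,
\frac{\varphi_{\Sigma_0}(b)}{\varphi_\Sigma(b)},
\]
and
\[
\log\frac{\varphi_{\Sigma_0}(b)}{\varphi_\Sigma(b)}
=\frac m2\log\frac{\det\Sigma}{\det\Sigma_0}
+\frac{\tr\{(\Sigma^{-1}-\Sigma_0^{-1})B^\top B\}}{2\sigma_B^2}
\le C\rho\Bigl(m+\frac{\|b\|^2}{\sigma_B^2}\Bigr).
\]
Given $b_{\gamma_0}$, the vector $b$ is Gaussian under $Q_0$, with mean of
norm at most $(C_\Sigma/c_\Sigma)\|b_{\gamma_0}\|$ and covariance at most
$C_\Sigma\sigma_B^2I_p$. So $\E_{Q_0}\|b\|^2\le Cp\sigma_B^2$, and the right
side of the last display has bounded mean.

For $\theta$ in the support of $Q_0$, write $\Delta=Z_0\odot B-B_0$. A
second-order expansion and \eqref{eq:design} give
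\[
-\E_0\log R_\theta
=\frac n2\{\tr(\Sigma^{-1}\Sigma_0)-q-\log\det(\Sigma^{-1}\Sigma_0)\}
+\frac12\tr(\Sigma^{-1}\Delta^\top X^\top X\Delta)\le Cn\rho^2\le C .
\]
As $|\log y|\le2y-\log y$ and $\E_0R_\theta=1$, we get
$\E_0|\log R_\theta|\le C$. By Fubini's theorem and Markov's inequality,
$\E_{Q_0}\log R_\theta=O_p(1)$. Substituting in \eqref{eq:objective},
\[
\cL(Q^*)\ge\cL(Q_0)\ge\log\{\rho^d(\rho/\sigma_B)^s\}-s\log p-O_p(1).
\]
The lemma follows, because $\log p$ and $\log(\tau/\rho)=\log(p\sqrt{NL})$ are
both $o(L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

Let $f=1$ on $\Theta_0$ and $f=1/\eta$ elsewhere, and fix a constant $C_1$
such that $e^{\lambda_j}\le C_1/p$ for all $j$. Jensen's inequality gives
\[
\cL(Q^*)+Q^*(\Theta_0^c)\log\frac1\eta
=\E_{Q^*}\log\frac{fR_\theta\,e^{\lambda^\top z}}{dQ^*/d\Pi}\le\log\Xi,
\qquad
\Xi=\sum_z\Bigl(\frac{C_1}p\Bigr)^{|z|}\int fR_\theta\,d\Pi_z .
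\]
We have $\E_0(R_\theta1_{\cY})=\PP_\theta(\cY)$ and
$\sum_z(C_1/p)^{|z|}=(1+C_1/p)^p\le e^{C_1}$. Lemma~\ref{lem:upper} therefore
yields $\E_0(\Xi1_{\cY})\le C\tau^d\eta^s$. Since $\PP_0(\cY)\to1$, Markov's
inequality gives $\log\Xi\le\log(\tau^d\eta^s)+O_p(1)$. Subtracting the bound
of Lemma~\ref{lem:lower} leaves
\[
Q^*(\Theta_0^c)\log(1/\eta)\le o_p(L).
\]
As $\log(1/\eta)\sim L/2$, we conclude that $Q^*(\Theta_0^c)=o_p(1)$. The
bounds are uniform over designs satisfying \eqref{eq:design}, so this also
holds unconditionally. Finally, $Q^*(\Theta_0^c)\le1$, so its expectation
tends to zero. \qed

\end{document}
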